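# Prescribed Performance Without Knowing the Funnel: The Actuator Price for Perturbed Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescribed-performance controller is built around one error funnel. This paper determines how much actuator that knowledge saves for a scalar chain of $n$ integrators with measured state, an uncertain input gain of at least one, and a matched disturbance bounded by $D$. One explicit sliding-mode controller is constructed that uses the initial state and a clock, but no funnel. It reaches zero in finite time and simultaneously keeps every nonincreasing two-sided funnel that any controller with peak input $D+a$ can guarantee from the same state. Its own peak input is at most $D+50a\varphi^{5n}/n$, where $\varphi$ is the golden ratio. No funnel-blind controller improves the factor $\varphi^{5n}/n$ by more than an absolute constant. The optimal factor is exactly $1$ for $n=1$ and $(1+\sqrt2)(\sqrt2+\sqrt3)$ for $n=2$. For $n\ge2$, no memoryless time-invariant feedback achieves a finite factor. If only symmetric funnels are required, a classical relay achieves the factor $2$ in second order, and the optimal factor still grows exponentially in $n$, at a rate not determined here.

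## I. Introduction

Prescribed-performance control [2] and funnel control [3], [4] confine a tracking error to a shrinking envelope by placing that envelope in the feedback law. Finite-time sliding-mode controllers use no envelope, yet with enough gain they often stay inside one. With a limited actuator, it is therefore natural to ask what a controller gains by knowing the funnel.

Work on input limits starts from a given constraint. The bang-bang funnel controller [5] handles any relative degree under sufficient feasibility conditions. Other designs modify the funnel in response to saturation [6], [7]. Dong, Guo and Berger [8] compare the least input needed by a scalar second-order plant with the input that suffices for a family of feedbacks. Incremona, Rubagotti and Ferrara [9] maximize the domain of attraction under given state constraints in orders one and two. Designs without an envelope address individual features of the transient, such as reaching time [10] or overshoot [11]. None of these results gives one controller that meets all feasible envelopes, or bounds the input such a controller would need.

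The question is raised by the experiments of Shivam, Kumari and Fontes [1], who compare a funnel-aware hybrid-gain law with funnel-blind sliding-mode laws at equal peak input. In first order the blind laws track better. In second order they have to be retuned to respect the funnel, and the aware law can itself leave the funnel under saturation. This paper makes the comparison over all controllers, funnels and initial states, for perturbed integrator chains of every order.

Call the excess of the peak input over the disturbance bound the *margin*. Let $K_n$ be the factor by which the margin must grow so that one funnel-blind controller keeps every nonincreasing two-sided funnel that was feasible before. The results are these.

1. An explicit finite-time controller and a matching lower bound give
$$c\,\frac{\varphi^{5n}}{n}\le K_n\le 50\,\frac{\varphi^{5n}}{n},\qquad \varphi=\frac{1+\sqrt5}{2},$$
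for all $n$, with an absolute constant $c>0$.
2. In the orders studied in [1], $K_1=1$ and $K_2=(1+\sqrt2)(\sqrt2+\sqrt3)$.
3. For $n\ge2$, memoryless time-invariant feedback achieves no finite factor.
4. For symmetric funnels alone, the factor lies between $8/5$ and $2$ in second order, and is at least of order $(25/16)^n/\sqrt n$ in general.

Section II defines the comparison. Section III contains the controllers and proofs, Section IV evaluates two examples, and Section V lists what remains open.

## II. Problem Formulation

Consider the scalar system
$$x^{(n)}=g(t)u+d(t),\tag{1}$$
with tracking error $x$, state $\mathbf x=(x,\dot x,\dots,x^{(n-1)})$ and initial state $\mathbf x_0$.

**Assumption 1.** The unknown signals $g,d$ are measurable, with $1\le g\le\bar g$ and $|d|\le D$ for a known $D\ge0$. The state is measured exactly. Discontinuous laws are interpreted in the Filippov sense.

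A nonlinear plant with bounded drift and input gain in $[1,\bar g]$ has the form (1) along each trajectory. The guarantees below are proved trajectory by trajectory and apply to it. If known dynamics are cancelled, as in [1], then $u$ is the input that remains after cancellation. The lower bounds concern the class (1).

A *funnel* is a pair $\rho=(\rho_-,\rho_+)$ of nonincreasing functions $[0,\infty)\to[0,\infty)$. A function $x$ *keeps* $\rho$ if
$$-\rho_-(t)\le x(t)\le\rho_+(t)\qquad\text{for all }t\ge0.\tag{2}$$
The funnel is *symmetric* if $\rho_-=\rho_+$. Funnels express bounds on peak error, overshoot and settling time, and include the usual exponential boundaries
$$(\rho_0-\rho_\infty)e^{-\lambda t}+\rho_\infty,\qquad \rho_0>\rho_\infty>0,\quad\lambda>0.\tag{3}$$

For $a>0$, a funnel is *$a$-feasible* from $\mathbf x_0$ if, for every admissible pair $(g,d)$, some measurable input with $|u|\le D+a$ makes the solution keep it. This input may depend on the funnel and on the whole future of $(g,d)$. Thus every funnel that any controller with peak input $D+a$ can guarantee is $a$-feasible.

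A *funnel-blind controller* is any rule that produces at least one trajectory of (1) for each $\mathbf x_0$ and $(g,d)$, without reference to a funnel. It may depend on $a$. It is *$K$-universal* if $|u|\le D+Ka$ and each of its trajectories keeps every funnel that is $a$-feasible from its initial state. Let $K_n$ be the infimum of such $K$. Define $K_n^{\rm s}\le K_n$ in the same way using only symmetric funnels.

*Control problem:* Construct a causal universal controller with finite-time convergence, and determine $K_n$.

## III. Funnel-Blind Controller Design

Dividing $x,u,d,D$ and $\rho$ by $a$ reduces everything to $a=1$. All proofs use this normalization.

### A. Switching gain and tightest funnel

A *$b$-trajectory* is a function $r\in C^{n-1}[0,\infty)$ with initial state $\mathbf x_0$ and with $r^{(n-1)}$ Lipschitz of constant $b$. Given such a reference and any $k>0$, set
$$u=-G(t)\operatorname{sgn}(s),\qquad s=\Big(\frac{d}{dt}+k\Big)^{n-1}(x-r),\qquad G(t)=D+|r^{(n)}(t)|.\tag{4}$$
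Sliding along a planned transient from the first instant is the integral sliding-mode idea of [12]. The averaging argument in the next proof is Rådström's cancellation argument [13].

**Lemma 1.** *If $r$ is a $b$-trajectory, then $x=r$ is the unique solution of (1), (4), and $|u|\le D+b$. A funnel is $b$-feasible if and only if some $b$-trajectory keeps it.*

*Proof.* The function $r$ is a Filippov solution because $|(r^{(n)}-d)/g|\le G$. For any solution put $\epsilon=x-r$. Where $s\ne0$ we have $\operatorname{sgn}(s)\epsilon^{(n)}\le0$. Hence $V=|s|+\sum_{i\le n-2}|\epsilon^{(i)}|$ satisfies $\dot V\le CV$ almost everywhere, for a constant $C$. Since $V(0)=0$, it follows that $x=r$. This also proves the "if" statement.

Conversely, let $\rho$ be $b$-feasible. Take $g=1$ and $d_1=0$. Recursively, choose an input $u_j$ with $|u_j|\le D+b$ that keeps $\rho$ against $d_j$, and set $d_{j+1}=-Du_j/(D+b)$. The mean of the first $N$ trajectories keeps $\rho$. Its $n$th derivative is
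$$\frac1N\sum_{j=1}^N(u_j+d_j)=\frac{b}{D+b}\cdot\frac1N\sum_{j=1}^Nu_j-\frac{d_{N+1}}N,$$
which is bounded by $b+D/N$. By the Arzelà–Ascoli theorem, a subsequence of these means converges to a $b$-trajectory that keeps $\rho$. ∎

Introduce the free response and the largest deviation from it that margin $a$ can produce:
$$p(t)=\sum_{j=0}^{n-1}x^{(j)}(0)\frac{t^j}{j!},\qquad E(t)=\frac{a\,t^n}{n!}.$$
They define the funnel
$$\rho^*_\pm(t)=\max\Big\{0,\ \max_{t'\ge t}\big(\pm p(t')-E(t')\big)\Big\}.\tag{5}$$

**Lemma 2.** *A function keeps every $a$-feasible funnel if and only if it keeps $\rho^*$.*

*Proof.* Every $1$-trajectory $y$ satisfies $p-E\le y\le p+E$. If $y$ keeps $\rho$, then $\rho_\pm(t)\ge\rho_\pm(t')\ge\pm p(t')-E(t')$ for $t'\ge t$. By Lemma 1, every feasible funnel therefore satisfies $\rho_\pm\ge\rho^*_\pm$.

For the converse, choose $t_0$ so large that $p-E$ and its first $n-1$ derivatives are negative at $t_0$. Its Taylor polynomial $p_0$ of degree $n-1$ at $t_0$ is then negative on $[t_0,\infty)$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $M>t_0$, set $y=p-E$ on $[0,t_0]$ and $y(t)=p_0(t)\chi(t/M)$ afterwards.

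Leibniz's rule gives $y^{(n)}=O(1/M)$ on $(t_0,\infty)$. For large $M$, $y$ is thus a bounded $1$-trajectory with $y\le\rho_+^*$. So $(\sup|y|,\rho_+^*)$ is feasible. By symmetry, $\rho_-^*$ is also a boundary of a feasible funnel. ∎

By Lemma 2, a $K$-universal controller makes $\rho^*$ a $Ka$-feasible funnel. Together with Lemma 1, this gives
$$K_n=\sup_{\mathbf x_0}\ \inf\{K:\ \text{some $Ka$-trajectory keeps }\rho^*\}.\tag{6}$$
In particular, $K_n$ does not depend on $a$, $D$ or $\bar g$. The same formula holds for $K_n^{\rm s}$, with $\rho^*$ replaced by the pointwise infimum of the feasible symmetric funnels.

**Remark 1.** Neither constant changes if only boundaries of the form (3) are allowed. Indeed, a feasible $\rho$ is contained in the funnel with boundaries
$$(\rho_\pm(0)+1)e^{-\lambda(t-t_1)}+\rho_\pm(t_1)+1/\lambda$$
for any $t_1\ge0$ and $\lambda>0$. Letting $\lambda\to\infty$ and then $t\downarrow t_1$ shows that a continuous function keeping all these funnels keeps $\rho$.

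### B. First- and second-order systems

Write $z_+=\max\{z,0\}$.

**Theorem 1.** *Under Assumption 1,*
$$K_1=1,\qquad K_2=(1+\sqrt2)(\sqrt2+\sqrt3).$$
*Both values are attained by (4), with finite-time convergence.*

*Proof.* For $n=1$, the reference $r=\operatorname{sgn}(x_0)(|x_0|-t)_+$ keeps $\rho^*$. Every function keeping $\rho^*$ vanishes at $t=|x_0|$, so $K_1=1$.

For $n=2$, begin with the state $(1/2,-1)$. Here $p+E=(1-t)^2/2\ge0$, while $p-E$ decreases through zero at $t_*=\sqrt2-1$. So $\rho^*$ forces $r=0$ on $[t_*,\infty)$.

Let $r_*$ have acceleration $-K$ on $[0,t_1]$ and $+K$ on $[t_1,t_*]$, where $t_1=(t_*-1/K)/2$. Then $\dot r_*(t_*)=0$, and $r_*(t_*)=0$ holds exactly when
$$t_*^2K^2-2(1-t_*)K-1=0.$$
Since $1-t_*=\sqrt2\,t_*$, the positive root is $K=(\sqrt2+\sqrt3)/t_*$, the claimed value. Fix this $K$ and extend $r_*$ by zero.

The integral $\int_0^{t_*}(t-t_1)\ddot r\,dt$ depends only on the end states of $r$. For $r_*$ it equals $K\int_0^{t_*}|t-t_1|\,dt$. Hence every $r$ keeping $\rho^*$ has $\|\ddot r\|_\infty\ge K$.

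The function $r_*$ decreases to zero. Also, $r_*-(p-E)$ starts with zero value and slope, is concave on $[0,t_1]$, is convex on $[t_1,t_*]$, and vanishes at $t_*$. Therefore
$$0\le r_*\le p-E\quad\text{on }[0,t_*].\tag{7}$$

It remains to construct a $K$-trajectory keeping $\rho^*$ from any nonzero state $(x_0,\dot x_0)$. By symmetry assume $x_0\ge0$. The scaling $r\mapsto\lambda^2r(\cdot/\lambda)$ preserves the problem.

*Case 1: $\dot x_0\ge-\sqrt{2x_0}$.* Follow $p-E$ until $\dot r=-\sqrt{2r}$. The position is nonnegative up to that time, and the state reached is a scaled copy of $(1/2,-1)$. Continue with the scaled copy of $r_*$. By (7), $0\le r\le(p-E)_+$ throughout.

*Case 2: $\dot x_0<-\sqrt{2x_0}$.* Scale to $\dot x_0=-1$ and put $\mu=1/2-x_0>0$. On $[0,1]$ take $r=r_*-\mu$. There $r\le(p-E)_+$ by (7), and $r\ge-\mu=(p+E)(1)\ge-\rho_-^*$. At $t=1$ both $r$ and $p+E$ have the state $(-\mu,0)$. Continue with the mirror image of Case 1, which gives $\min\{0,p+E\}\le r\le0$ for $t\ge1$.

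In both cases $r$ keeps $\rho^*$ and vanishes after a finite time. ∎

### C. Systems of arbitrary order

For general $n$, the reference is a polynomial multiplied by a cutoff that depends only on $n$. Define
$$h(\tau)=\frac{\tau(1-\tau)}{(1+\sqrt{1-\tau})^2},\qquad J=\int_0^1h^n,\qquad \Phi(\tau)=\frac1J\int_\tau^1h^n.\tag{8}$$

If $\mathbf x_0=0$, take $r=0$ and $T=0$. Otherwise $|p|/E$ tends to $\infty$ as $t\downarrow0$ and to $0$ as $t\to\infty$. Let $T>0$ be the largest solution of $|p(T)|=3E(T)$, put $\sigma=\operatorname{sgn}p(T)$, and set
$$r(t)=\begin{cases}\big(p(t)+\sigma E(t)\big)\big(1-(t/T)^n\big)\,\Phi(t/T),&t\le T,\\[2pt]0,&t>T.\end{cases}\tag{9}$$

**Theorem 2.** *Under Assumption 1, for every $n\ge1$, $a>0$ and initial state, the solution of (1), (4), (9) keeps every $a$-feasible funnel and vanishes for $t\ge T$. The input satisfies*
$$|u(t)|\le D+50\,\frac{\varphi^{5n}}{n}\,a,$$
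*and $|u(t)|\le D$ for $t>T$.*

*Proof.* The case $\mathbf x_0=0$ is trivial. By symmetry and the scaling $r\mapsto T^{-n}r(T\,\cdot)$, assume $\sigma=1$ and $T=1$. Put $q=p+E$.

Near $0$, $\Phi$ is analytic and $\Phi=1+O(t^{n+1})$, so $r$ has initial state $\mathbf x_0$. Near $1$, $\Phi$ is $(1-t)^{n+1}$ times an analytic function of $\sqrt{1-t}$, so $r\in C^n[0,\infty)$. By Lemmas 1 and 2, it suffices to show that $r$ keeps $\rho^*$ and that $|r^{(n)}|\le50\varphi^{5n}/n$ on $(0,1)$.

*Step 1: containment.* For $t\le1$, $r(t)$ is $q(t)$ times a number in $[0,1-t^n]$. Hence $r\ge\min\{0,q\}\ge-\rho_-^*$. If $q(t)\le2E(1)$, then
$$r(t)\le2E(1)=p(1)-E(1)\le\rho_+^*(t).$$
If $q(t)>2E(1)$, then
$$r(t)\le q(t)-t^nq(t)\le q(t)-2E(t)=p(t)-E(t)\le\rho_+^*(t).$$

*Step 2: the polynomial factor.* On $\Omega=\mathbb C\setminus[1,\infty)$, let $v=\sqrt{1-\zeta}$ with $\operatorname{Re}v>0$, and let $\omega=(1+v)^2$. By the choice of $T$, the degree-$n$ polynomial $Q=n!\,q/4$ satisfies $|Q(t)|\le t^n$ for $t\ge1$.

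The rational function $Q(1-v^2)/(1+v)^{2n}$ has no pole in the closed right half-plane or at infinity. For imaginary $v$ we have $|1+v|^2=1-v^2\ge1$, so its modulus there is at most $1$. The maximum principle gives $|Q|\le|\omega|^n$ on $\Omega$, as in the classical Bernstein–Walsh inequality. Thus $P(\zeta)=(1-\zeta^n)Q(\zeta)$ satisfies
$$|P(\zeta)|\le2|\omega(\zeta)|^n\qquad\text{for }|\zeta|\le1.\tag{10}$$

*Step 3: the cutoff on a circle.* The functions $h=v^2(1-v)/(1+v)$ and $\Phi$ extend analytically to $\Omega$ and continuously to $\zeta=1$. Let $\Gamma$ be the circle with diameter $[0,1]$, with left half $\Gamma_0$ and right half $\Gamma_1$. On $\Gamma$,
$$|\omega h|=|\zeta|\,|1-\zeta|=|\operatorname{Im}\zeta|.\tag{11}$$
Put $\Psi=\Phi-1$ on $\Gamma_0$ and $\Psi=\Phi$ on $\Gamma_1$. Then $\Psi(\zeta)=-J^{-1}\int_j^\zeta h^n$ on $\Gamma_j$, for $j=0,1$. We estimate this integral along the chord from $j$ to $\zeta$, using
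$$\frac{\zeta h'}{h}=1+\frac1v-\frac1{v^2},\qquad\frac{(\zeta-1)h'}{h}=1-\frac v\zeta.$$

A point on a chord from $0$ to $\Gamma_0$ lies in the disc and has $|\operatorname{Im}\zeta|\ge\xi:=\operatorname{Re}\zeta$. Therefore
$$1\le\operatorname{Re}v^{-2}\le\frac{1-\xi}{(1-\xi)^2+\xi^2}\le\frac54.$$
The first inequality implies $\operatorname{Re}v^{-1}\ge1$. Hence $\operatorname{Re}(\zeta h'/h)\ge3/4$.

A point on a chord from $1$ to $\Gamma_1$ has $|\arg(1-\zeta)|\ge\pi/4$. So $|\zeta|^2\ge1/2$, $|\arg v|\ge\pi/8$ and $|v|<1$. It follows that
$$\operatorname{Re}\frac v\zeta=\frac{(1-|v|^2)\operatorname{Re}v}{|\zeta|^2}\le2\cos\frac\pi8\cdot\frac{2}{3\sqrt3}<\frac34.$$

In both cases $\operatorname{Re}\big((\zeta-j)h'/h\big)\ge1/4$ along the chord. For $\zeta\in\Gamma_j$ and $0\le\lambda\le1$, this gives
$$|h(j+\lambda(\zeta-j))|\le\lambda^{1/4}|h(\zeta)|.$$
Consequently $|\Psi|\le4|\zeta-j|\,|h|^n/(J(n+4))$. By (11), $|\zeta-j|\le\sqrt2\,|\operatorname{Im}\zeta|$ on $\Gamma_j$. Combining these bounds with (10) and (11) yields
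$$|P\Psi|\le\frac{8\sqrt2}{J(n+4)}\,|\operatorname{Im}\zeta|^{n+1}\qquad\text{on }\Gamma.\tag{12}$$

*Step 4: the normalizing constant.* For $\tau\in[0,1]$ and $v=\sqrt{1-\tau}$, expanding both sides verifies
$$(1+v)\big(\varphi^{-5}-h(\tau)\big)=(v-\varphi^{-1})^2(v+\varphi^{-3}).$$
We also have $\tau-\varphi^{-1}=\varphi^{-2}-v^2$. Since $\varphi^{-1}=\varphi^{-2}+\varphi^{-3}$, the arithmetic–geometric mean inequality gives $(v+\varphi^{-1})^2\ge4\varphi^{-2}(v+\varphi^{-3})$. Hence
$$\varphi^5h(\tau)\ge1-\frac{(\tau-\varphi^{-1})^2}{\ell^2},\qquad \ell=2\varphi^{-7/2}\in(0.37,\,0.38).$$
The interval $|\tau-\varphi^{-1}|\le\ell$ lies in $[0,1]$. The Wallis integrals $W_m=\int_0^\pi\sin^m\alpha\,d\alpha$ satisfy $\sqrt{2\pi/(m+1)}\le W_m\le\sqrt{2\pi/m}$. Therefore
$$J\ge\varphi^{-5n}\ell\,W_{2n+1}\ge0.37\,\varphi^{-5n}\sqrt{\pi/(n+1)}.\tag{13}$$

*Step 5: the derivative.* Since $r=4P\Phi/n!$, Cauchy's formula gives, for $0<t<1$,
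$$r^{(n)}(t)=\frac2{\pi i}\oint_\Gamma\frac{P\Psi\,d\zeta}{(\zeta-t)^{n+1}}+\frac2{\pi i}\int_{\Gamma_0}\frac{P\,d\zeta}{(\zeta-t)^{n+1}}.\tag{14}$$

The line through $t$ at angle $\alpha\in(0,\pi)$ meets $\Gamma$ in two points, and $|\operatorname{Im}\zeta|/|\zeta-t|=\sin\alpha$ at both. The angle between two intersecting chords is the mean of the angles of the arcs they intercept. As $\Gamma$ has radius $1/2$, the two points together sweep arc length $d\alpha$. Thus
$$\oint_\Gamma\frac{|\operatorname{Im}\zeta|^{n+1}}{|\zeta-t|^{n+1}}\,|d\zeta|=W_{n+1}.$$
By (12) and (13), the first term of (14) has modulus at most
$$\frac{32\,\varphi^{5n}}{0.37\,\pi\,(n+4)}\le28\,\frac{\varphi^{5n}}n.$$

In the second term, deform $\Gamma_0$ outward to the path formed by the two segments joining $(1\pm i)/2$ to $\pm i/2$ and the left half of $|\zeta|=1/2$. No pole is crossed. This path has length $1+\pi/2$. On it, $|\zeta|\le1$, $|\zeta-t|\ge1/2$ and $|\omega|\le(1+\sqrt{3/2})^2<4.95$. By (10), the second term has modulus at most $6.6\cdot9.9^n$.

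Finally, $\ln(\varphi^5/9.9)>0.113$, so $n(9.9/\varphi^5)^n\le1/(0.113\,e)<3.3$. The second term is therefore at most $22\varphi^{5n}/n$. Adding the two bounds completes the proof. ∎

**Remark 2.** Suppose $\rho_\pm>0$ and some $a$-trajectory satisfies (2) strictly. Then $\rho_\pm^*<\rho_\pm$, because the maxima in (5) are attained. The closed loop then also satisfies (2) strictly, as required for the open funnels of [1].

The next theorem shows that the bound has the optimal order in $n$. It uses the shifted Legendre polynomials
$$L_m(t)=\frac1{m!}\frac{d^m}{dt^m}\big[t^m(1-t)^m\big]=\sum_{i=0}^m(-1)^i\binom mi\binom{m+i}mt^i,$$
which satisfy $|L_m|\le1$ on $[0,1]$ and $\int_0^1L_m^2=1/(2m+1)$.

**Theorem 3 (Actuator requirement).** *Under Assumption 1, there is an absolute constant $c>0$ such that, for all $n\ge1$,*
$$K_n\ \ge\ \frac{\sqrt{2n-1}}{n}\sum_{j=0}^{n-1}\binom{2n-1}{2j}\binom{2n-2-j}{n-1}\ \ge\ c\,\frac{\varphi^{5n}}n.\tag{15}$$

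*Proof.* Choose the initial state whose free response is the Chebyshev-type polynomial given by
$$n!\,p(t)=\sum_{j=0}^{n-1}\binom{2n-1}{2j}(1-t)^j=\frac{(1+v)^{2n-1}+(1-v)^{2n-1}}2,\qquad v^2=1-t.$$
For $t\ge1$ we have $|1\pm v|=\sqrt t$, so $|p|\le E$. Thus $\rho_\pm^*=0$ on $[1,\infty)$, and any $K$-trajectory $r$ keeping $\rho^*$ vanishes there.

Put $m=n-1$, let $S_n$ denote the sum in (15), and write $[t^m]$ for a Taylor coefficient at $0$. Repeated integration by parts gives
$$-\int_0^1r^{(n)}L_m\,dt=m!\sum_{i=0}^m\frac{p^{(m-i)}(0)}{(m-i)!}\binom{m+i}m=m!\,[t^m]\frac{p(t)}{(1-t)^n}=\frac{S_n}n.$$
The last step uses $[t^m](1-t)^{j-n}=\binom{2m-j}m$. By Cauchy–Schwarz, the left side is at most $K/\sqrt{2n-1}$. With (6), this proves the first inequality.

For $j=\theta m$ with $\theta\in[1/4,1/2]$, Stirling's formula gives an absolute $c_1>0$ such that
$$\binom{2m+1}{2j}\binom{2m-j}m\ge\binom{2m}{2j}\binom{2m-j}m\ge\frac{c_1}m\,e^{mH(\theta)},$$
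where
$$H(\theta)=(2-\theta)\ln(2-\theta)-2\theta\ln\theta-3(1-\theta)\ln(1-\theta).$$
At $\theta_*=\varphi^{-2}$ we have $1-\theta_*=\varphi^{-1}$ and $2-\theta_*=\varphi$. Hence $H(\theta_*)=5\ln\varphi$ and $H'(\theta_*)=0$.

For large $m$, each term with $|j-\theta_*m|\le\sqrt m$ is therefore at least $c_2\varphi^{5m}/m$. Summing these terms gives $S_n\ge c_3\varphi^{5n}/\sqrt n$. Decreasing $c_3$ covers the finitely many remaining $n$. ∎

**Remark 3.** The lower bound needs only the two feasible funnels from the proof of Lemma 2. So not knowing which of two funnels is required already costs the full order $\varphi^{5n}/n$. The bound also survives if both funnels are multiplied by any constant, since it uses only their zero sets. The number $\varphi^5$ is familiar from Beukers' Legendre-polynomial proof that $\zeta(2)$ is irrational [14]; no result of that paper is used here.

### D. Memoryless feedback and symmetric funnels

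The law (4) stores the initial state and uses a clock. Some memory or time dependence is unavoidable.

**Proposition 1.** *Let $n\ge2$. No bounded measurable feedback $u=\kappa(\mathbf x)$ is $K$-universal for any $K$.*

*Proof.* Suppose $\kappa$ is universal. Take $g=1$, $d=0$ and $\mathbf x_0=(1,-\varepsilon,\dots,-\varepsilon)$. For small $\varepsilon>0$ we have $p+E\ge0$ on $[0,\infty)$. So $\rho_-^*=0$, and a closed-loop solution $x$ must remain nonnegative.

Let $[0,t_1)$ be the maximal interval on which $x>0$ and $\dot x,\dots,x^{(n-1)}<0$. For $t_0$ in this interval, $x(t_0+\cdot)$ is a closed-loop solution from $\mathbf x(t_0)$. If $p_{t_0}$ is the free response from that state, then $p_{t_0}-E$ is decreasing and initially positive. Lemma 2 gives
$$x(t_0+t)\le p_{t_0}(t)-t^n/n!\qquad\text{for small }t>0.$$
By Taylor's theorem, $x^{(n)}(t_0)\le-1$ wherever this derivative exists. So $\dot x,\dots,x^{(n-1)}$ remain at most $-\varepsilon$ on $[0,t_1)$. It follows that $t_1<\infty$, $x(t_1)=0$ and $\dot x(t_1)\le-\varepsilon$. This contradicts $x\ge0$. ∎

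For symmetric funnels in second order, the classical minimum-time relay [10] suffices. Below, $Y(t)=\sup_{t'\ge t}|y(t')|$ denotes the envelope of a bounded $1$-trajectory $y$. By Lemma 1, each such envelope defines a feasible symmetric funnel, and every feasible symmetric funnel contains one.

**Proposition 2.** *Let $n=2$. Under Assumption 1, every solution of (1) with*
$$u=-(D+2a)\operatorname{sgn}(s),\qquad s=x+\frac{\dot x|\dot x|}{4a},\tag{16}$$
*reaches zero in finite time and keeps every symmetric $a$-feasible funnel. Moreover, $8/5\le K_2^{\rm s}\le2$.*

*Proof.* Let $y$ be a bounded $1$-trajectory. After time $t$ it travels at least $\dot y(t)^2/2$ in one direction, so $\dot y^2\le4Y$. Hence $Y(t)-Y(t')\le2\sqrt{Y(t)}\,(t'-t)$ for $t'>t$. It follows that $\sqrt Y$ decreases at rate at most $1$.

In closed loop, $\operatorname{sgn}(s)\ddot x\le-2$ where $s\ne0$, and $\dot s=\dot x+|\dot x|\ddot x/2$. So $|s|$ is nonincreasing. It reaches zero in finite time, since otherwise $\operatorname{sgn}(s)x$ and $\operatorname{sgn}(s)\dot x$ would both tend to $-\infty$.

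By symmetry let $s(0)\ge0$. While $s>0$ we have $x\le y\le Y$ and $\dot x\le\dot y$. If also $x<0$, then $2\sqrt{|x|}<\dot x\le\dot y\le2\sqrt Y$. Thus $|x|\le Y$ up to the reaching time. Afterwards $\sqrt{|x|}$ decreases at rate exactly $1$ until it vanishes, so $|x|\le Y$ persists.

For the lower bound start at $(1/2,-1)$. One $1$-trajectory is $(1-t)_+^2/2$. Another has acceleration $-1$ until $t=2/15$, then $+1$ until it stops, and then stays at rest. It equals $64/225$ at $t=1/5$ and decreases to $-64/225$.

A $K$-trajectory $r$ inside both envelopes has $r(1)=0$ and $r(1/5)\le64/225$. With $z=r-p$, this gives
$$\frac{16}{25}\le z(1)-9z(1/5)=\int_0^1\big[(1-t)-9(\tfrac15-t)_+\big]\ddot r\,dt\le\frac25K.$$
Hence $K\ge8/5$. ∎

**Proposition 3.** *Under Assumption 1, for all $n\ge1$,*
$$K_n^{\rm s}\ge\frac{(25/16)^n}{9\sqrt n}-\frac12.$$

*Proof.* We use Kalyabin's inequality [15], rescaled to $[0,1]$. If $F\in H^n(0,1)$ and $F,\dots,F^{(n-1)}$ vanish at both ends, then
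$$|F(t)|\le\frac{\big(t(1-t)\big)^{n-1/2}}{(n-1)!\,\sqrt{2n-1}}\,\|F^{(n)}\|_{L^2(0,1)}.\tag{17}$$

Define
$$y_0=\frac{(1-t)_+^n}{2\,n!},\qquad z=\frac{t^n(1-5t/8)_+^n}{4\,n!},\qquad y_1=y_0-z.$$
Since $z^{(n)}=L_n(5t/8)/4$ on $(0,8/5)$, both $y_0$ and $y_1$ are $1$-trajectories from the same state.

The function $z$ increases to its maximum $Z=(2/5)^n/(4\,n!)$ at $t=4/5$. As $y_0(3/5)=2Z$, we have $y_1(3/5)\ge Z$. Moreover, $y_1\ge-Z$ everywhere, $y_1$ decreases on $[3/5,4/5]$, and $y_1\le y_0(4/5)\le Z$ afterwards. So the envelope of $y_1$ at $t=3/5$ equals $y_1(3/5)$.

Let a $K$-trajectory $r$ lie inside both envelopes. Then $F=y_0-r$ satisfies the boundary conditions of (17), with
$$|F^{(n)}|\le K+\frac12,\qquad F(3/5)\ge z(3/5)=\frac{(3/8)^n}{4\,n!}.$$
Inequality (17) at $t=3/5$ yields
$$K+\frac12\ge\frac{\sqrt6}{20}\,\frac{\sqrt{2n-1}}n\Big(\frac{25}{16}\Big)^n\ge\frac{(25/16)^n}{9\sqrt n}.\qquad∎$$

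## IV. Worked Examples

The following values come from the formulas above; no simulation is involved.

### A. First-order system

The benchmark of [1] has $D=0.25$, $x(0)=3.5$ and the symmetric boundary $\rho(t)=3.95e^{-4t}+0.05$. By Lemma 1, the least feasible margin is
$$\sup_{t>0}\frac{3.5-\rho(t)}t\approx8.55.$$
A peak input of about $8.80$ is therefore necessary for a guarantee against all disturbances, and the funnel-blind law of Theorem 1 attains it. The funnel-aware law in [1] peaks at $15.6$. The value $8.7$ reported there for a tuned relay concerns one sinusoidal disturbance.

### B. Second- and higher-order systems

Take $n=2$, $D=0.25$ and $\mathbf x_0=(1/2,-1)$. A peak input of $1.25$ can guarantee that there is no overshoot. Alternatively, it can guarantee $x\le0$ from $t=\sqrt2-1$ onward. A controller that is not told which requirement applies needs a peak of about $7.85$. By Theorem 1, that peak also suffices for every funnel feasible at $1.25$, from every initial state. If only symmetric funnels matter, the relay (16) does the job with peak $2.25$.

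In the next two orders, (15) gives $K_3>30$ and $K_4>249$.

## V. Conclusions

For perturbed integrator chains, one finite-time sliding-mode controller meets all feasible nonincreasing transient specifications at once, without being given any of them. The margin it needs is larger by a factor that depends only on the order. The best possible factor is $1$ in first order, about $7.6$ in second order, and of exact order $\varphi^{5n}/n$ in general. Knowing the funnel thus saves no actuator in first order, and can save an exponentially large factor in high order.

The results assume a scalar error, bounded matched uncertainty, exact state measurement and ideal switching. The exact value of $K_n$ for $n\ge3$ remains open. So does the exponential growth rate of $K_n^{\rm s}$, which the bounds above place between $25/16$ and $\varphi^5$.

## References

[1] A. Shivam, K. Kumari and F. A. C. C. Fontes, "Robust hybrid-gain control with prescribed transient performance," arXiv:2602.14382, 2026.

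[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[4] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449.

[5] D. Liberzon and S. Trenn, "The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494.

[7] J. Ni, X. Huang, G. A. Rovithakis and Y. Yan, "Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme," arXiv:2609.00827, 2026.

[8] Y. Dong, Z. Guo and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

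[9] G. P. Incremona, M. Rubagotti and A. Ferrara, "Sliding mode control of constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] F. Dinuzzo and A. Ferrara, "Higher order sliding mode controllers with optimal reaching," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] A. Polyakov and M. Krstic, "Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] A. Levant and L. Alelishvili, "Integral high-order sliding modes," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[13] H. Rådström, "An embedding theorem for spaces of convex sets," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[14] F. Beukers, "A note on the irrationality of ζ(2) and ζ(3)," *Bull. London Math. Soc.*, vol. 11, 1979.

[15] G. A. Kalyabin, "Sharp estimates for derivatives of functions in the Sobolev classes $\mathring W_2^r(-1,1)$," *Proc. Steklov Inst. Math.*, vol. 269, pp. 137–142, 2010.
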